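# Near-Optimal Algorithms with Linear Query Complexity for Monotone Non-Submodular Maximization with Partition Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a monotone set function over a partition matroid, given its partition matroid diminishing-return ratio $\gamma$ and curvature $\alpha$. We give a randomized algorithm that makes $O(n/\epsilon^3)$ queries and has ratio at least $(1-\mathrm e^{-\alpha\gamma})/\alpha-\epsilon$. Its explicit guarantee is larger when the groups are small relative to their budgets. This improves both the ratio of Nguyen and Thai and the later ratio $1-\mathrm e^{-\gamma}$. We also prove that no algorithm with subexponentially many queries beats our guarantee by more than $8/m$ when each group is $m$ times its budget. The guarantee is exactly optimal when $\alpha=0$, and when $\alpha=1$ and $\gamma m\ge2$.

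## 1 Introduction

Many selection tasks have objectives that are only approximately submodular and budgets that are divided among groups. Examples include choosing users from several communities and choosing frames from several segments of a video. Formally, we are given a ground set $V=V_1\uplus\dots\uplus V_k$, integers $1\le b_i\le|V_i|$, and query access to a monotone function $f:2^V\to\mathbb R_{\ge0}$. The goal is to solve

$$\max\{f(S): |S\cap V_i|\le b_i\ \ \forall i\in[k]\}.\tag{MaxMP}$$

Write $n=|V|$, $b=\sum_i b_i$ and $\bar n=\max_i|V_i|$. Nguyen and Thai [2022] measured non-submodularity by the partition matroid (PM) diminishing-return ratio $\gamma$ and the PM curvature $\alpha$. Their main theorem shows that a randomized algorithm, PROB, obtains the fraction

$$\rho_{\rm NT}=\Big[1+\Big(\frac1\gamma+\alpha-1\Big)\Big(1-\frac1{\bar n+2}\Big)\Big]^{-1}$$

of the optimum with $O(\sum_i|V_i|b_i)$ queries. Their sampling variant FASTPROB uses $O(n\ln b\ln\frac b\delta)$ queries, where $\delta$ is its failure probability. We write all ratios as fractions of the optimum, which is the reciprocal of their convention.

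Later algorithms reach $1-\mathrm e^{-\gamma}-\epsilon$ under a global diminishing-return condition [Lu et al., 2022; Zhang et al., 2026; Fu et al., 2026]. That bound ignores curvature and group size, and it is incomparable with $\rho_{\rm NT}$. Two questions remain: (1) What is the best ratio that the PM parameters allow? (2) Can it be reached with linearly many queries?

**Our Contribution.** Fix $p\in(0,1/2]$ with $p\le b_i/|V_i|$ for all $i$. The value $p=1/\bar n$ is allowed in every nontrivial instance. Put $\alpha_p=\alpha+(1-\alpha)p$ and

$$\rho=\max\{\rho_1,\rho_2\},\qquad \rho_1=\frac{1-(1-p)^{\gamma\alpha_p/p}}{\alpha_p},\qquad \rho_2=\Big[1+\Big(\frac1\gamma+\alpha-1\Big)(1-p)\Big]^{-1}.$$

We show that $\rho\ge\rho_0:=(1-\mathrm e^{-\alpha\gamma})/\alpha$, where $\rho_0=\gamma$ if $\alpha=0$.

Our main result is an algorithm, FASTCLOCK, with ratio $\rho-\epsilon$ and query complexity $O(n/\epsilon^3)$ (Theorem 2). The hidden constant is absolute, and only feasible sets are queried. The value $\rho$ always exceeds $1-\mathrm e^{-\gamma}$. For $p\ge1/\bar n$ it also exceeds $\rho_{\rm NT}$, unless both equal 1. A variant needs no knowledge of $\gamma$ or $\alpha$ and remains linear in $n$ (Corollary 1).

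Next, we show that changing the sampling distribution of PROB replaces $\bar n+2$ by $\bar n$, with no additive loss (Theorem 3).

Finally, we prove query lower bounds for instances with $|V_i|=mb_i$ (Theorem 4). They place the optimal ratio between $\rho$ and $\rho_0+8/m$, and determine it exactly in two regimes. In particular, when group sizes are unrestricted, the optimal ratio for MaxMP is $\rho_0$ for every $\gamma$ and $\alpha$.

## 2 Related Work

**Non-submodular objectives.** Under a cardinality constraint, the greedy algorithm has ratio $(1-\mathrm e^{-\alpha\gamma})/\alpha$ [Bian et al., 2017]. In the extensions to partition matroids, the exponent is multiplied by $\min_i b_i/b$, so it vanishes as the number of groups grows [Friedrich et al., 2019; Nguyen and Thai, 2022].

For global diminishing-return ratio $\gamma$, the ratio $1-\mathrm e^{-\gamma}-\epsilon$ is known for all matroids, by local search [Lu et al., 2022] and by Poisson exchanges [Fu et al., 2026]. For partition matroids, Zhang et al. [2026] obtain the factor $1-\mathrm e^{-\gamma}$ up to additive error $\epsilon$ with $O(n^2b^3/\epsilon^2)$ queries.

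**Submodular objectives.** Vondrák [2010] proved that $(1-\mathrm e^{-c})/c$ is the optimal ratio for curvature $c$ with respect to the optimum. For total curvature $c$, the optimal ratio is $1-c/\mathrm e$ [Sviridenko et al., 2017]. Bounded total curvature is a stronger hypothesis than bounded PM curvature, and Theorem 4 shows that $1-c/\mathrm e$ does not carry over.

Density-dependent ratios of the form $1-(1-p)^{1/p}$ come from measured continuous greedy [Feldman et al., 2011]. See Vondrák [2013] and Filmus et al. [2024] for hardness and for the cardinality case. For partition matroids, Ganz Rozenman et al. [2026] obtain $1-1/\mathrm e-\epsilon$ with $O(n\epsilon^{-2}\log^2\frac1\epsilon)$ queries for unit budgets and $O(n\epsilon^{-2}\log n\log^5\frac1\epsilon)$ for general budgets.

**Techniques.** We build on the following ideas.

- Weighting marginal gains by time comes from continuous greedy and non-oblivious local search [Calinescu et al., 2011; Filmus and Ward, 2014]. Our first schedule adapts the exponential trajectory of Feldman et al. [2011] to curvature.
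- We use pivotal sampling [Deville and Tillé, 1998; Srinivasan, 2001] and a case of the stochastic covering property [Pemantle and Peres, 2014].
- Our square-root regularizer is a weighted form of the one used for combinatorial bandits [Audibert et al., 2014]. Ganz Rozenman et al. [2026] also use bandit methods to save queries, and Fu et al. [2026] use online linear optimization.
- A short random greedy phase that reduces marginal gains is due to Buchbinder et al. [2017].
- The lower bounds follow the hidden-optimum method of Vondrák [2010; 2013].

## 3 Definitions and Notations

Let $n_i=|V_i|$ and $\Delta_ef(S)=f(S+e)-f(S)$. A set is *feasible* if it respects all budgets, and *maximal* if it meets them all with equality. The optimal value is $\mathrm{OPT}$, and by monotonicity a maximal set attains it. We assume $\bar n\ge2$. We also assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only strengthens a guarantee. Ratios hold in expectation. We count queries to $f$ and treat the other computations as exact.

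**Definition 1.** Let $\gamma\in(0,1]$ and $\alpha\in[0,1]$. An instance is *$(\gamma,\alpha)$-bounded* if

$$(1-\alpha)\,\Delta_ef(S)\le\Delta_ef(T)\le\frac1\gamma\,\Delta_ef(S)\tag{1}$$

whenever $S\subseteq T$, the set $T\setminus S$ is feasible, and $e\notin T$.

Thus $\gamma$ and $\alpha$ are the bounds that Nguyen and Thai call $\gamma'$ and $\alpha'$, and our hypothesis is the same as theirs. All instances below are $(\gamma,\alpha)$-bounded. We write

$$\beta=1-\alpha,\qquad \theta=1-\beta\gamma,\qquad \alpha_q=\alpha+\beta q,\qquad \kappa=\gamma\alpha_p/p.$$

Then $\rho_2=\gamma/(1-p+\kappa p)$, and

$$1-\alpha_p\rho_1=\Big(1+\frac p{1-p}\Big)^{-\kappa},\qquad 1-\alpha_p\rho_2=\Big(1+\frac{\kappa p}{1-p}\Big)^{-1}.$$

Bernoulli's inequality gives two regimes:

$$\kappa>1:\ \ \rho=\rho_1<\gamma;\qquad\qquad \kappa\le1:\ \ \gamma\le\rho=\rho_2\le\min\{1,2\gamma\}.\tag{2}$$

## 4 CLOCK and FASTCLOCK Algorithms

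CLOCK maintains a vector $q$ in

$$Q=\Big\{q\in[0,1]^V:\sum_{e\in V_i}q_e=b_i\ \ \forall i\Big\}.$$

This vector defines a random feasible set whose elements arrive at random times in $[0,1]$. We choose the arrival law so that the shortfall from $\rho\,\mathrm{OPT}$ is at most the regret in a linear learning problem. Each round estimates one reward of that problem from a single marginal gain.

**The schedule.** An element of weight $q\in[0,1]$ will arrive before time $t$ with probability

$$y(q,t)=\begin{cases}1-\exp\Big(-\dfrac{q\rho}\gamma\displaystyle\int_0^t\frac{du}{1-\alpha_q\rho(1-u)}\Big)&\text{if }\kappa>1,\\[3mm] \dfrac{tq}{1+\theta(q-p)}&\text{if }\kappa\le1.\end{cases}$$

If $\kappa>1$, put $t^*=t$ and $\omega(t)=1-t$. Otherwise put $t^*=1$ and $\omega(t)=1$. In both cases let

$$\psi(q)=y(q,1),\qquad c(t)=1-\alpha\rho\,\omega(t)\in[0,1].$$

A dot denotes the derivative in $t$. The next two lemmas are proved in Appendix A.

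**Lemma 1.** *We have $\rho\ge\rho_0$. The function $\psi$ is concave, with $\psi(0)=0$, $\psi(p)=p$ and $\psi(q)\le\min\{1,2q\}$. Moreover,*

$$c(t)\,\dot y(q,t)=q\rho\Big[\beta\,\omega(t)\,\dot y(q,t)+\frac{1-y(q,t^*)}\gamma\Big].\tag{3}$$

**Lemma 2.** *For $x\in[0,1]^U$, pivotal sampling produces $A\subseteq U$ with $\Pr[e\in A]=x_e$ and $|A|\le\lceil\sum_ex_e\rceil$. If $0<x_e<1$, there is a coupling of $B^+\sim(A-e\mid e\in A)$ and $B^-\sim(A\mid e\notin A)$ in which $B^+\subseteq B^-$ and $|B^-\setminus B^+|\le1$.*

For $q\in Q$ with positive coordinates, define a distribution $\mathcal D(q)$ on pairs $(A,\tau)$. Draw $A$ by pivotal sampling with marginals $\psi(q_e)$, independently in each group. Independently draw a time $\tau_e$ for every $e\in V$, with distribution function $y(q_e,t)/\psi(q_e)$. Write $A_t=\{e\in A:\tau_e<t\}$.

The set $A$ is always feasible. Indeed, concavity and $\psi(p)=p$ give $\psi(x)\le x$ for $x\ge p$, so

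$$\sum_{e\in V_i}\psi(q_e)\le n_i\,\psi(b_i/n_i)\le b_i.$$

For now assume that $w_e:=f(\{e\})>0$ for every $e$. Let $W$ be the largest $w$-weight of a feasible set, and put $\nu_e=b_i/n_i$ for $e\in V_i$.

**Algorithm 1: CLOCK**

*Input:* an instance; $\gamma,\alpha,p$; $\eta\in(0,1)$; an integer $N\ge1$.

1. Set $G_e=0$ and $\lambda_e=\frac{2n}{\gamma\eta}w_e\sqrt{\nu_e}$ for all $e$.
2. For $j=1,\dots,N$:
   - Let $q=q^j$ maximize $\sum_e(G_eq_e+2\lambda_e\sqrt{q_e})$ over $Q$.
   - Draw a candidate set $A^j$ from $\mathcal D(q)$.
   - Draw one element $e$ with probability $\pi_e=(q_e+\nu_e)/(2n\nu_e)$.
   - Draw a fresh pair $(A,\tau)$ from $\mathcal D(q)$ conditioned on $e\in A$.
   - Increase $G_e$ by $r=\dfrac{\psi(q_e)\,c(\tau_e)}{q_e\pi_e}\,\Delta_ef(A_{\tau_e})$.
3. Return the best candidate $A^j$.

The probabilities $\pi_e$ sum to $n_i/n$ over $V_i$, and hence to 1 over $V$. Each $q^j$ is positive, because at a point with a zero coordinate the objective has infinite slope toward $\nu\in Q$.

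**Theorem 1.** *CLOCK makes at most $n+3N$ queries and returns a feasible set of expected value at least*

$$(1-\eta)\,\rho\,\mathrm{OPT}-\frac{4nW}{\gamma\eta N}.$$

To prove this, fix a positive $q\in Q$, draw $(A,\tau)\sim\mathcal D(q)$, and define

$$y_e(t)=y(q_e,t),\qquad a_e(t)=\mathrm E[\Delta_ef(A_t-e)\mid e\in A],$$

$$F(q)=\mathrm E f(A),\qquad R_e(q)=\frac1{q_e}\int_0^1c(t)\,a_e(t)\,\dot y_e(t)\,dt.$$

**Lemma 3.** *We have $\langle q,R(q)\rangle\le F(q)$. For every feasible $O$,*

$$\rho f(O)\le F(q)+\langle\mathbf 1_O-q,R(q)\rangle.$$

*Proof.* The times are almost surely distinct. For $e\in A$, let $d_e=\Delta_ef(A_{\tau_e})$, so that $f(A_t)=\sum_{e\in A_t}d_e$. Since $\tau_e$ is independent of $A$ and of the other times,

$$\mathrm E\big[\mathbf 1[e\in A_t]\,d_e\big]=\int_0^ta_e\dot y_e.\tag{4}$$

Hence $F(q)=\sum_e\int_0^1a_e\dot y_e$, and the first claim follows from $c\le1$.

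Fix $s\le t$ and put $P=O\cap A_t$. For $o\in O$ and $B\not\ni o$, let

$$\mu_o(B)=\max_{X\subseteq O-o}\Delta_of(B\cup X).$$

We have

$$\begin{aligned}
f(O\cup A_s)&\ge f(O)+\beta\sum_{e\in A_s\setminus O}d_e,\\
f(A_t)&\ge f(P\cup A_s)+\beta\sum_{e\in A_t\setminus(A_s\cup O)}d_e,\\
f(O\cup A_s)&\le f(P\cup A_s)+\sum_{o\in O\setminus A_t}\mu_o(A_s).
\end{aligned}$$

For the first two inequalities, insert the summed elements in order of arrival. When $e$ is inserted, the current set is $A_{\tau_e}$ together with a subset of $O$, so (1) applies. For the third, insert $O\setminus A_t$ in any order. Combining the three gives

$$f(O)\le\alpha\sum_{e\in A_t}d_e+\beta\sum_{o\in O\cap A_t}d_o+\sum_{o\in O\setminus A_t}\mu_o(A_s).\tag{5}$$

We split the event $o\notin A_t$ into two cases and show that in each the conditional mean of $\mu_o(A_s)$ is at most $a_o(s)/\gamma$.

- *Case $o\in A$ and $\tau_o\ge t$.* The conditional law of $A_s$ is that of $A_s-o$ given $o\in A$. By (1), $\mu_o(A_s)\le\Delta_of(A_s)/\gamma$.
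- *Case $o\notin A$.* Apply the coupling of Lemma 2 in the group of $o$. Use the same samples in the other groups and the same times. This gives $B_s^+\subseteq B_s^-$, differing by at most one element, which lies in the group of $o$. A set $X\subseteq O-o$ has a free place in that group, so $(B_s^-\cup X)\setminus B_s^+$ is feasible. By (1), $\mu_o(B_s^-)\le\Delta_of(B_s^+)/\gamma$, and the right side has mean $a_o(s)/\gamma$.

Since $\Pr[o\notin A_t]=1-y_o(t)$, equations (4) and (5) give

$$f(O)\le\alpha\sum_e\int_0^ta_e\dot y_e+\beta\sum_{o\in O}\int_0^ta_o\dot y_o+\frac1\gamma\sum_{o\in O}(1-y_o(t))\,a_o(s).$$

Set $t=s^*$, multiply by $\rho$, and integrate over $s\in[0,1]$. For $u<1$, the set $\{s:u<s^*\}$ has measure $\omega(u)$. Therefore

$$\rho f(O)\le\sum_e\int_0^1(1-c)\,a_e\dot y_e+\sum_{o\in O}\int_0^1\rho\Big[\beta\omega(t)\dot y_o(t)+\frac{1-y_o(t^*)}\gamma\Big]a_o(t)\,dt.$$

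The first sum is $F(q)-\langle q,R(q)\rangle$. By (3), the second is $\sum_{o\in O}R_o(q)$. ∎

*Proof of Theorem 1.* The weights cost $n$ queries and each round costs three. Let

$$\Phi(G)=\max_{x\in Q}\sum_u\big(G_ux_u+2\lambda_u\sqrt{x_u}\big).$$

Since $2\sqrt{\nu_ux_u}\le\nu_u+x_u$ and $\langle w,x\rangle\le W$ on $Q$, we have $\Phi(0)\le4nW/(\gamma\eta)$.

Consider a round with maximizer $q$, sampled element $e$ and increment $r\ge0$. First-order optimality of $q$ shows that, for every $x\in Q$,

$$\sum_u\big(G_ux_u+2\lambda_u\sqrt{x_u}\big)\le\Phi(G)-\sum_u\frac{\lambda_u}{\sqrt{q_u}}\big(\sqrt{x_u}-\sqrt{q_u}\big)^2.$$

The set $A_{\tau_e}$ is feasible, so $\Delta_ef(A_{\tau_e})\le w_e/\gamma$. Also $\psi(q_e)\le2q_e$ and $\pi_e\ge\frac1n\sqrt{q_e/\nu_e}$. Hence $r\le\eta\lambda_e/\sqrt{q_e}$. Writing $\xi=\sqrt{x_e}-\sqrt{q_e}$, we obtain

$$\Phi(G+r\mathbf 1_e)-\Phi(G)\le r\max_{\xi\in\mathbb R}\Big[(\sqrt{q_e}+\xi)^2-\frac{\xi^2}\eta\Big]=\frac{rq_e}{1-\eta}.$$

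Given the past, the vector $r\mathbf 1_e$ has mean $R(q)$. Let $O$ be a maximal optimal set. Then $\mathbf 1_O\in Q$, so the final $G$ satisfies $\langle\mathbf 1_O,G\rangle\le\Phi(G)$. Summing over the rounds and taking expectations,

$$\sum_j\mathrm E\langle\mathbf 1_O,R(q^j)\rangle\le\frac{4nW}{\gamma\eta}+\frac1{1-\eta}\sum_j\mathrm E\langle q^j,R(q^j)\rangle.$$

The two claims of Lemma 3 now give

$$N\rho\,\mathrm{OPT}\le\frac{4nW}{\gamma\eta}+\frac1{1-\eta}\sum_j\mathrm E F(q^j).$$

The best candidate is at least as good as the average candidate, which proves the theorem. ∎

### Making CLOCK's complexity linear

The weight $W$ can be as large as $b\cdot\mathrm{OPT}$. FASTCLOCK first spends a small part of the budget to reduce it. It then discards random elements to restore the density bound $p$.

**Algorithm 2: FASTCLOCK**

*Input:* an instance; $\gamma,\alpha,p$; $\epsilon\in(0,1)$.

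1. If $\epsilon\ge2\gamma$, return $\emptyset$. Otherwise set $\sigma=\epsilon/10$, $\eta=\sigma/\gamma$, $N=\lceil4n/(\sigma^2\max\{\sigma,\beta\})\rceil$ and $Z=\emptyset$.
2. Draw $J$ uniformly from $\{0,\dots,b-1\}$ and perform $J$ steps. Each step does nothing with probability $1-\sigma$. Otherwise:
   - Choose group $i$ with probability $b_i/b$.
   - If $|Z\cap V_i|<b_i$, draw $\lceil n_i/b_i\rceil$ independent uniform elements of $V_i\setminus Z$, and add to $Z$ one with the largest marginal gain.
3. Let $z_i=|Z\cap V_i|$. Draw a uniform subset $D_i\subseteq V_i$ of size $\lceil n_iz_i/b_i\rceil$. Put
$$V_i'=\{e\in V_i\setminus(Z\cup D_i):\Delta_ef(Z)>0\},\qquad b_i'=\min\{b_i-z_i,|V_i'|\}.$$
4. Run CLOCK on $f'(S)=f(Z\cup S)-f(Z)$, with the nonempty groups $V_i'$ and budgets $b_i'$. Return the union of $Z$ and its output. If no group remains, return $Z$.

Let $\mathrm{OPT}'$ and $W'$ be the optimum and the largest feasible weight of the residual instance in Step 4.

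**Lemma 4.** *The residual instance is $(\gamma,\alpha)$-bounded and has $b_i'\ge p|V_i'|$. Furthermore,*

$$\mathrm E\,W'\le\frac{2\,\mathrm{OPT}}{\max\{\sigma,\beta\}},\qquad \mathrm E[f(Z)+\mathrm{OPT}']\ge\Big(1-\frac{3\sigma}\gamma\Big)\mathrm{OPT}.$$

*Proof.* Sets feasible in the residual instance are feasible in the original one, so (1) is inherited. The density bound follows from $|V_i'|\le n_i(1-z_i/b_i)\le(b_i-z_i)/p$.

Let $W(Z)$ be the sum, over all $i$, of the $b_i-z_i$ largest marginal gains in $V_i\setminus Z$. Then $W'\le W(Z)$. Adding these elements to $Z$ and applying (1) gives $\beta W(Z)\le\mathrm{OPT}$.

Suppose a step samples from group $i$, and let $l\le b_i-z_i$. The sample meets the $l$ best elements with probability at least $1-\mathrm e^{-l/b_i}\ge l/(2b_i)$. By summation by parts, the expected gain is at least $1/(2b_i)$ times that group's contribution to $W(Z)$. So one step gains at least $\sigma W(Z)/(2b)$ in expectation.

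Let $Z_0,\dots,Z_b$ be the sets obtained if $b$ steps were performed. They are feasible, so

$$\frac\sigma{2b}\sum_{j=0}^{b-1}\mathrm E\,W(Z_j)\le\mathrm{OPT}.$$

Thus $\mathrm E\,W(Z_J)\le2\,\mathrm{OPT}/\sigma$, which proves the first inequality.

For the second, let $O$ be a maximal optimal set. Form $O'$ by deleting from each $O\cap V_i$ a uniform subset of size $z_i$, as well as all elements of $D_i$. The number $n_iz_i/b_i$ is zero or at least one, so $|D_i|\le2n_iz_i/b_i$. Since $\mathrm E z_i\le\sigma b_i$, each element of $O$ is deleted with probability at most $3\sigma$.

Fix an order on $O$, and let $O_{<o}$ be the set of predecessors of $o$. By (1),

$$f(O)-f(O')=\sum_{o\in O\setminus O'}\Delta_of(O'\cup O_{<o})\le\frac1\gamma\sum_{o\in O\setminus O'}\Delta_of(O_{<o}).$$

Hence $\mathrm E f(O')\ge(1-3\sigma/\gamma)\mathrm{OPT}$.

Put $V'=\bigcup_iV_i'$. The set $O'\cap V'$ is feasible in the residual instance. Every other element of $O'\setminus Z$ has zero gain at $Z$, and by (1) it still has zero gain after any subset of $O'$ is added. Therefore $f(Z)+\mathrm{OPT}'\ge f(Z\cup O')\ge f(O')$. ∎

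**Theorem 2.** *FASTCLOCK returns a feasible set of expected value at least $(\rho-\epsilon)\,\mathrm{OPT}$. It queries only feasible sets, and its query complexity is*

$$O\Big(\frac n{\epsilon^2\max\{\epsilon,1-\alpha\}}\Big)\subseteq O\Big(\frac n{\epsilon^3}\Big),$$

*with an absolute hidden constant.*

*Proof.* By (2), $\rho\le\min\{1,2\gamma\}$, so the case $\epsilon\ge2\gamma$ is trivial. Otherwise $\eta<1/5$. Theorem 1 and Lemma 4 bound the expected value from below by

$$(1-\eta)\rho\,\mathrm E[f(Z)+\mathrm{OPT}']-\frac{4n\,\mathrm E W'}{\sigma N}\ \ge\ \Big[\rho\Big(1-\frac{4\sigma}\gamma\Big)-2\sigma\Big]\mathrm{OPT}\ \ge\ (\rho-10\sigma)\,\mathrm{OPT}.$$

Step 2 samples from group $i$ at most $b_i$ times, so Steps 2 and 3 use $O(n)$ queries. Step 4 uses at most $n+3N$. A full group has $D_i=V_i$, so no query exceeds a budget. ∎

The parameters need not be known. The proof of the following corollary is in Appendix A.

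**Corollary 1.** *Without being given $\gamma$ or $\alpha$, one can obtain the ratio $\rho-\epsilon$ with $O(n\epsilon^{-4}\log\frac2\epsilon)$ queries.*

### How does FASTCLOCK compare with earlier algorithms?

Take $p=1/\bar n$. Then $\rho\ge\rho_2>\rho_{\rm NT}$ unless $(\gamma,\alpha)=(1,0)$. As $\bar n\to\infty$, the ratio $\rho_{\rm NT}$ tends to $\gamma/(1+\alpha\gamma)$, which is smaller than $\rho_0$ when $\alpha>0$. So for fixed $\gamma$ and $\alpha>0$, a single constant $\epsilon$ beats $\rho_{\rm NT}$ for every $\bar n$, with $O(n)$ queries.

We also have $\rho>1-\mathrm e^{-\gamma}$. For $\alpha<1$ this follows from $\rho_0=\int_0^\gamma\mathrm e^{-\alpha x}dx$. For $\alpha=1$ it follows from $(1-p)^{1/p}<1/\mathrm e$.

| $\gamma$ | $\alpha$ | $\bar n$ | $\rho_{\rm NT}$ | $1-\mathrm e^{-\gamma}$ | $\rho$ | Shown optimal by Theorem 4 |
|---|---|---|---|---|---|---|
| 0.8 | 0.5 | $\to\infty$ | 0.571 | 0.551 | **0.659** | yes |
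| 0.8 | 0.5 | 4 | 0.615 | 0.551 | **0.700** | no |
| 0.5 | 1 | 4 | 0.375 | 0.393 | **0.438** | yes |
| 0.5 | 0 | 4 | 0.545 | 0.393 | **0.571** | yes |

## 5 A PROB-like Algorithm

The additive loss in Theorem 2 matters when $\gamma$ or $\alpha$ is very small. The following algorithm, LEVELPROB, improves on PROB without any such loss.

Start with $S=\emptyset$. While some group $i$ is not full, compute $d_e=\Delta_ef(S)$ for all $e\in C=V_i\setminus S$. Let $x$ maximize $\sum_{e\in C}d_e(x_e-\theta x_e^2/2)$ over probability distributions on $C$. Add to $S$ an element drawn from $x$.

**Theorem 3.** *LEVELPROB makes $O(\sum_in_ib_i)$ queries and has ratio*

$$\Big[1+\Big(\frac1\gamma+\alpha-1\Big)\Big(1-\frac1{\bar n}\Big)\Big]^{-1}.$$

*Proof.* The query bound is immediate. Put $p=1/\bar n$, and let $\bar d=\sum_ex_ed_e$ be the expected gain of a step. By optimality of $x$, there is $\lambda\ge0$ such that $d_e(1-\theta x_e)\le\lambda$ for all $e\in C$, with equality when $x_e>0$. If $\lambda>0$, Jensen's inequality and $\sum_ex_e^2\ge p$ give

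$$\bar d=\lambda\sum_e\frac{x_e}{1-\theta x_e}\ge\frac\lambda{1-\theta\sum_ex_e^2}\ge\frac\lambda{1-\theta p}.$$

Hence $\lambda\le(1-\theta p)\bar d$, and this also holds if $\lambda=0$.

We now use the exchange argument of Nguyen and Thai. Maintain a maximal set $O\supseteq S$, initially optimal. Let $o\in O\cap C$ have the largest gain. If the drawn element $e$ is outside $O$, replace $o$ by $e$. By (1), this decreases $f(O)$ by

$$\Delta_of(O-o)-\Delta_ef(O-o)\le d_o/\gamma-\beta d_e.$$

If $e\in O$, leave $O$ unchanged. For $e\in O-o$ the same upper bound holds, because $d_o\ge d_e$. The expected decrease is therefore at most

$$\sum_{e\ne o}x_e\Big(\frac{d_o}\gamma-\beta d_e\Big)=\frac{d_o(1-\theta x_o)}\gamma-\beta\bar d\le(1-p)\Big(\frac1\gamma-\beta\Big)\bar d.$$

At termination $O=S$. Summing over the steps proves the ratio. ∎

## 6 Hardness Results

The lower bounds hold for randomized algorithms that know $\gamma$ and $\alpha$ and may query infeasible sets.

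**Theorem 4.** *Fix $\gamma\in(0,1]$, $\alpha\in[0,1]$, $\epsilon>0$ and an integer $m\ge2$, and put $p=1/m$. Consider any partition constraint with $n_i=mb_i$ for all $i$ and with $b$ sufficiently large. An algorithm with ratio $\rho^*+\epsilon$ on all $(\gamma,\alpha)$-bounded instances needs $\mathrm e^{\Omega(b)}$ queries in each of the following cases:*

- *(a) $\alpha=0$ and $\rho^*=\rho=\gamma/(1-p+\gamma p)$.*
- *(b) $\alpha=1$, $\gamma m\ge2$ and $\rho^*=\rho=1-(1-1/m)^{\gamma m}$.*
- *(c) $\gamma$ and $\alpha$ are arbitrary, and $\rho^*=\rho_0+8/m$.*

The proof is in Appendix B. With unit budgets, $m=\bar n$. Part (a) then shows that LEVELPROB is optimal at $\alpha=0$, and part (c) shows that $\rho$ is always within $8/\bar n$ of optimal. Letting $m$ grow, Theorems 2 and 4 identify $\rho_0$ as the optimal ratio for unrestricted group sizes.

## 7 Discussion

For unrestricted group sizes, the PM parameters allow exactly the ratio $(1-\mathrm e^{-\alpha\gamma})/\alpha$, and linearly many queries suffice to approach it. For fixed $m$, our bounds match in cases (a) and (b) of Theorem 4. Elsewhere a gap of at most $8/m$ remains, and we do not claim that $\rho$ is the exact threshold there. The best dependence on $\epsilon$ is also open. We have not evaluated the algorithms experimentally.

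## Appendix A: Omitted Proofs of Section 4

### A.1 Proof of Lemma 1

**Case $\kappa\le1$.** Here $\psi(q)=q/(1-\theta p+\theta q)$, with $\theta\in[0,1]$ and $1-\theta p\ge1/2$. This function is increasing and concave. It fixes $0$ and $p$, and satisfies $\psi(1)\le1$ and $\psi(q)\le2q$.

From $\gamma/\rho=1-p+\gamma\alpha_p$ we get $c=1-\alpha\rho=\rho(1-\theta p)/\gamma$. Since $\dot y=\psi$, the right side of (3) is

$$\frac{q\rho}\gamma(1-\theta\psi)=\frac{\rho(1-\theta p)}\gamma\,\psi=c\,\dot y.$$

Finally, $\rho\ge\gamma\ge\rho_0$ by (2).

**Case $\kappa>1$.** By (2), $\rho<1$, so all denominators below are positive. Differentiating the definition of $y$ gives

$$\big(c(t)-q\rho\beta\omega(t)\big)\,\dot y=\frac{q\rho}\gamma(1-y),$$

which is (3). Write $\psi=1-\mathrm e^{-z}$, where

$$z(q)=\frac1\gamma\int_0^\rho\frac{q\,dx}{1-\alpha_qx}.$$

Since $1-\alpha_p\rho=(1-p)^\kappa$, we have $z(p)=-\ln(1-p)$, and so $\psi(p)=p$.

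For concavity, fix $q$. For $x\le\rho$ put

$$K(x)=\int_0^x\frac{1-\alpha u}{(1-\alpha_qu)^2}\,du\ \ge\ \int_0^x\frac{\beta\,du}{(1-\alpha_qu)^2}=\frac{\beta x}{1-\alpha_qx}.$$

Then $z'(q)=K(\rho)/\gamma$, and

$$z''(q)=\frac2\gamma\int_0^\rho K'(x)\,\frac{\beta x}{1-\alpha_qx}\,dx\le\frac{K(\rho)^2}\gamma\le z'(q)^2.$$

Hence $\psi''=\mathrm e^{-z}(z''-z'^2)\le0$. It follows that

$$1=\frac{\psi(p)}p\le\psi'(0)=\frac1\gamma\int_0^\rho\frac{dx}{1-\alpha x}\le\frac{z(p)}p\le2\ln2.$$

The upper bound gives $\psi(q)\le2q$. The lower bound gives $\rho\ge\rho_0$, because $\int_0^{\rho_0}dx/(1-\alpha x)=\gamma$. ∎

### A.2 Proof of Lemma 2

We define the sampler and prove its properties by induction on $|U|$. Elements with $x_e\in\{0,1\}$ are decided deterministically and set aside. If one element remains, include it with its probability; the claims are then clear. Otherwise replace two elements $u,v$ by a new element $*$, sample $A'$ recursively, and expand it as follows.

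1. If $x_u+x_v\le1$, use $x_*=x_u+x_v$. When $*\in A'$, replace it by $u$ or $v$ with probabilities proportional to $x_u$ and $x_v$. Otherwise include neither.
2. If $x_u+x_v>1$, use $x_*=x_u+x_v-1$. When $*\in A'$, replace it by both elements. Otherwise include exactly one, choosing $u$ with probability $(1-x_v)/(1-x_*)$.

The marginals are correct in both cases. The expansion raises the size and the total mass by the same integer, 0 or 1, so the size bound is preserved.

For $e\notin\{u,v\}$, expand the inductively coupled pair using the same coin. For a fixed coin, adding one element to $A'$ adds exactly one element to $A$. The expanded pair therefore has the required property.

For $e=u$, let $(C^+,C^-)$ be the coupled pair for $*$.

- In case 1, take $B^+=C^+$. The law of $B^-$ is a mixture of $C^++v$ and $C^-$. If $x_*=1$, only the first component occurs, and $C^+=A'-*$.
- In case 2, take $B^-=C^-+v$. The law of $B^+$ is a mixture of $C^++v$ and $C^-$.

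Choose the mixture component by an independent coin. Every outcome has $B^+\subseteq B^-$ and $|B^-\setminus B^+|\le1$. The case $e=v$ is symmetric. This recursion also samples the conditional laws used by CLOCK, without any query. ∎

### A.3 Proof of Corollary 1

Let $\ell=-\ln(1-p)/p\le2\ln2$. Then

$$\rho_1=\int_0^{\gamma\ell}\mathrm e^{-\alpha_px}\,dx,\qquad\rho_2=\frac\gamma{1-p+\gamma\alpha_p}.$$

Differentiation shows that both are 2-Lipschitz in $\gamma$ and 1-Lipschitz in $\alpha$. The same holds for their maximum.

Put $M=\lceil4/\epsilon\rceil$. Run FASTCLOCK with accuracy $1/M$ for every pair $(\gamma',\alpha')\in(0,1]\times[0,1]$ of multiples of $1/M$, and return the best output. Feasibility and the query bound do not use (1), so they hold in every run.

If $\gamma<1/M$, then $\rho\le\epsilon$ and there is nothing to prove. Otherwise, rounding $\gamma$ down and $\alpha$ up gives a valid pair, and that run has ratio at least $\rho-4/M$. The total number of queries is

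$$O\Big(M\cdot nM^2\sum_{j=0}^M\frac M{\max\{1,j\}}\Big)=O(nM^4\log M).\qquad∎$$

## Appendix B: Proof of Theorem 4

The three parts share one framework. Split each $V_i$ into $b_i$ blocks of size $m$. Let $O$ contain one independent uniform element from each block, so that $O$ is maximal. For a constant $\delta>0$, call $S$ *typical* if

$$|S\cap O|\le p|S|+\delta b.$$

By Hoeffding's inequality, a fixed set fails to be typical with probability at most $\mathrm e^{-2\delta^2b}$.

We construct functions $f_O$ that agree on typical sets with a nondecreasing function $\phi(|S|)$ independent of $O$. The value $f_O(O)$ is also independent of $O$.

Fix the random bits of an algorithm that makes at most $M$ queries, and answer its queries by $\phi$. With probability at least $1-(M+1)\mathrm e^{-2\delta^2b}$, all its queries and its output are typical. In that event it behaves identically on $f_O$ and obtains at most $\phi(b)$. By averaging, its ratio on some $f_O$ is at most

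$$\frac{\phi(b)}{f_O(O)}+(M+1)\,\mathrm e^{-2\delta^2b}.$$

The second term tends to zero for $M\le\mathrm e^{\delta^2b}$. It remains to construct $(\gamma,\alpha)$-bounded functions and bound the first term.

In parts (b) and (c), we extend the formulas to $X\in[0,1]^V$ by reading cardinalities as sums of coordinates. Then $\Delta_ef_O(S)$ is the integral of the right derivative in direction $e$ along $\mathbf 1_S+\xi\mathbf 1_e$, $0\le\xi<1$. So it suffices to check that these derivatives are nonnegative and satisfy (1) at points $X\le X'$ with $|X'|-|X|\le b$.

### B.1 Part (a)

Take $\delta<1/2$ and let

$$r(S)=\min\big\{|S\setminus O|+\min\{|S\cap O|,(p+\delta)b\},\ b\big\},\qquad f_O(S)=|S|-(1-\gamma)\,r(S).$$

The function $r$ is a truncation of a monotone submodular function. It is therefore submodular, and its marginal gains lie in $[0,1]$. Thus the marginal gains of $f_O$ are nondecreasing and lie in $[\gamma,1]$, so the instance is $(\gamma,0)$-bounded.

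Equivalently,

$$f_O(S)=\gamma|S|+(1-\gamma)\max\{0,\ |S\cap O|-(p+\delta)b,\ |S|-b\}.$$

On typical sets, the middle term is at most $p(|S|-b)$ and can be dropped. Hence $\phi(b)=\gamma b$, while $f_O(O)=b\,(1-(1-\gamma)(p+\delta))$. Their quotient tends to $\gamma/(1-p+\gamma p)$ as $\delta\to0$.

### B.2 Part (b)

Here $\kappa=\gamma m\ge2$. Put

$$s=\frac{|S|}n,\qquad u=\max\Big\{s,\ \frac{|S\cap O|}b-\delta\Big\},\qquad v=\frac{s-pu}{1-p},$$

$$f_O(S)=1-(1-v)^{\kappa-1}(1-u).$$

We have $0\le v\le s\le u\le1$. When a coordinate increases, either $u=v=s$ increase together, or only $u$ increases (for $e\in O$), or only $v$ increases (for $e\notin O$). In particular, $u$ and $v$ are nondecreasing. The right derivative, multiplied by $n$, is

$$\begin{cases}\chi\,(1-v)^{\kappa-1}\ \text{ with }\chi\in\{\kappa,\ \kappa/\gamma\}&\text{if }e\in O,\\[1mm] \chi\,(1-v)^{\kappa-2}(1-u)\ \text{ with }\chi\in\big\{\kappa,\ \frac{\kappa-1}{1-p}\big\}&\text{if }e\notin O.\end{cases}$$

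Since $\kappa\ge2$, the factor after $\chi$ is nonnegative and nonincreasing. In the first line, the two values of $\chi$ have quotient $\gamma$. In the second, their quotient is $(\kappa-1)/(\kappa-\gamma)$. This lies in $[\gamma,1]$, because

$$\kappa-1-\gamma(\kappa-\gamma)=(1-\gamma)(\kappa-1-\gamma)\ge0.$$

So the instance is $(\gamma,1)$-bounded.

Typical sets have $u=v=s$, which gives $\phi(b)=1-(1-p)^\kappa$. Also $f_O(O)\ge1-\delta$. Taking $\delta$ small proves (b).

### B.3 Part (c)

Let $L=1+1/\gamma$ and $\zeta=(L+2)p$. Note that $\gamma/2\le\rho_0\le\gamma$.

If $\zeta>1/2$, then $\gamma<8p$. The instance of part (a) is $(\gamma,\alpha)$-bounded for every $\alpha$, and it gives the bound

$$\frac\gamma{1-p+\gamma p}\le\gamma+p\le\rho_0+5p.$$

Now assume $\zeta\le1/2$ and take $\delta=p$. Define

$$v=\min\Big\{\frac{|S\setminus O|}b+\min\Big\{\frac{|S\cap O|}b,\ \zeta\Big\},\ L\Big\},\qquad u=\frac{|S|}b-v,$$

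$$H(v)=\mathrm e^{-\alpha\gamma\min\{v,1\}},\qquad g(v)=\gamma\int_0^vH,\qquad h(v)=1-\alpha g(v),$$

$$f_O(S)=g(v)+u\,h(v).$$

On $[0,1]$ we have $h=H$. On $[1,L]$ we have $h(v)=H(1)(1-\alpha\gamma(v-1))$. Thus $h$ is nonincreasing, $0\le h\le H$, and $h(L)=\beta H(1)$. Moreover,

$$h(v')\ge\beta H(v)\qquad\text{whenever }v\le v'\le\min\{v+1,L\}.\tag{6}$$

For $v\ge1$, this follows from $h(v')\ge h(L)$. For $v<1$, it follows from

$$\frac{h(v+1)}{H(v)}=\mathrm e^{-\alpha\gamma(1-v)}(1-\alpha\gamma v)\ge(1-\alpha(1-v))(1-\alpha v)\ge\beta.$$

Increasing a coordinate $e$ increases exactly one of $u$ and $v$. It increases $v$ precisely when $v<L$ and either $e\notin O$ or $|S\cap O|<\zeta b$. In that case, call $e$ *active*.

If $e$ is active, then $u=\max\{0,|S\cap O|/b-\zeta\}\le1$, and $b$ times the derivative is

$$P=\gamma H(v)(1-\alpha u)\ge0.$$

If $e$ is inactive, then $b$ times the derivative is $h(v)$, and $e$ stays inactive at all larger points.

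Consider two points with $(u,v)\le(u',v')$ and $(u'-u)+(v'-v)\le1$. There are three cases.

- **Inactive at both points.** By (6), $\beta h(v)\le h(v')\le h(v)$.

- **Active only at the first point.** By (6), $h(v')\ge\beta P$. If $e\in O$, then $u=0$, so $h(v')\le H(v)=P/\gamma$. If $e\notin O$, then $v'=L$, so $h(v')=\beta H(1)\le P/\gamma$.

- **Active at both points.** Let $P'$ be the value of $P$ at the second point. Clearly $P'\le P$. With $l=u'-u$, we have $H(v')\ge(1-\alpha(1-l))H(v)=(\beta+\alpha l)H(v)$. Also
$$(\beta+\alpha l)(1-\alpha u')-\beta(1-\alpha u)=\alpha^2l\,(1-u')\ge0.$$
Hence $P'\ge\beta P$.

So the instance is $(\gamma,\alpha)$-bounded.

A typical set of size at most $(L+1)b$ has $|S\cap O|\le\zeta b$. Every larger set has $v=L$. In both cases $v=\min\{|S|/b,L\}$, so the value depends only on $|S|$, and $\phi(b)=g(1)=\rho_0$. Finally,

$$f_O(O)=g(\zeta)+(1-\zeta)(1-\alpha g(\zeta))\ge1-\zeta.$$

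Therefore

$$\frac{\phi(b)}{f_O(O)}\le\frac{\rho_0}{1-\zeta}\le\rho_0+2\gamma\zeta=\rho_0+2(3\gamma+1)p\le\rho_0+\frac8m.\qquad∎$$
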